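# A COMBINED TRANSPORTATION EQUILIBRIUM MODEL WITH SELF-CONSISTENT ATTRACTIONS: HOW MANY DESTINATIONS SURVIVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the combined model of Safwat and Magnanti when a destination's attractive size is the number of trips that the model itself sends there. The equilibria solve a convex program under their hypothesis $E_i\ge\alpha$, which is now sharp. Some destinations may receive no trips.

Suppose that there are $n$ origins and at most $n$ destinations, that suitably normalized utilities are bounded, and that accessibilities are positive. Perturb the constants $E_i$ by smooth, bounded, independent noise that keeps them above $\alpha$. If $r$ links are congestible, the sparsest equilibrium uses $O(\sqrt{n\ln n}+r\ln^5 n)$ destinations in expectation, which is sharp up to the last logarithmic factor. For evenly spaced zones of comparable size and uncongested straight-line travel, the exact order is $n^{1/5}$ on a line and $n^{1/4}$ in a square. With linear congestion on the line and $n$ large, every destination survives every perturbation below a size independent of $n$.

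## 1. INTRODUCTION

Combined models were developed so that the inputs of one planning stage would agree with the outputs of the others. The model STEM of Safwat and Magnanti [1982] achieves this for trip generation, distribution, mode and route. In their fifth section they obtain a gravity model by setting the attraction of destination $j$ equal to $\ln D_j$, where $D_j$ is the number of trips attracted to $j$. They treat $D_j$ as data, but it is also an output of the model. We ask what happens when the two must agree, and in particular how many destinations still receive trips.

Three lines of research bear on this question.

The first is the theory of equivalent convex programs, from Beckmann, McGuire and Winsten [1956] through Evans [1976] to STEM. Oppenheim [1993] added destination costs that vary with use. In the convex logit models of this kind every accessible destination receives trips, so the question does not arise.

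The second begins with the retail model of Harris and Wilson [1978], in which attraction is a power of a centre's revenue. With fixed travel costs and fixed generation, our model is theirs with exponent one. Rijk and Vorst [1983] study existence and uniqueness for it, and Osawa, Akamatsu and Kogure [2020] use a potential function to select among its spatial patterns. We know of no estimate in this literature of the order of the number of centres at exponent one.

The third is statistical. With fixed costs and generation, the equilibrium conditions also characterize maximum likelihood mixtures (Lindsay [1983]) and consideration sets under rational inattention (Caplin, Dean and Leahy [2019]). Lindsay's general bound on the support is $n$. Polylogarithmic bounds are known for Gaussian kernels (Polyanskiy and Wu [2020]; Han, Shen and Wu [2026]). The closest work is that of Jiang [2026], who perturbs the weights at random, as we do, and obtains such a bound from a low-rank approximation of the Gaussian fitted vectors. For the Laplace kernel, which corresponds to our uncongested line, Xiong, Ju and Rao [2026] locate the support among the projected observations. In none of these problems does the kernel respond to the solution, as travel costs do.

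Our aim is to count the surviving destinations in the full combined model. Under the boundedness and noise assumptions of Section 2, we prove a nearly sharp bound for arbitrary networks with Wardrop route choice, and we find the exact orders for an uncongested line and square. We also show that congestion reverses the conclusion on the line when the perturbation is small.

Several tools are borrowed. Meyer and Woodroofe [2000] used the identity of Stein [1981] to count the pieces of a shape-restricted regression, and we adapt their idea to an equilibrium whose sensitivity matrix can be indefinite. The quantity $\omega$ below is an offset complexity in the sense of Liang, Rakhlin and Sridharan [2015]. We estimate it by piecewise polynomial approximation, in the manner of Birman and Solomjak [1967].

Section 2 describes the model. Section 3 states the general results, and Section 4 derives them. Section 5 treats extremal networks, the uncongested line and square, and the congested line. Section 6 concludes.

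## 2. A SELF-CONSISTENT EQUILIBRIUM MODEL

We use the following notation:

- $i$, one of $n$ origins;
- $j$, one of $m$ destinations, each reachable from every origin;
- $H_p\ge0$, the flow on a simple path $p$;
- $T_{ij}$ and $F_a$, the resulting origin-destination and link flows;
- $G_i=\sum_jT_{ij}$ and $D_j=\sum_iT_{ij}$, the trips generated and attracted;
- $C_a$, a nonnegative, continuous, nondecreasing link cost function;
- $c_a=C_a(F_a)$, the link cost;
- $u_{ij}(c)$, the least path cost, equal to zero from a zone to itself.

As in STEM, a path may combine several modes. The parameters $\alpha,\theta,E_i$ are positive.

### 2.1 ATTRACTION, GENERATION AND DISTRIBUTION

STEM distributes trips by a logit model with utilities $A_j-\theta u_{ij}$. We set $A_j=B_j+\ln D_j$, where $B_j$ is given, and write
$$K_{ij}(c)=e^{B_j-\theta u_{ij}(c)},\qquad Y_i=\sum_jK_{ij}D_j,\qquad g_i=G_i/Y_i .$$
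The accessibility of origin $i$ is $\max\{0,\ln Y_i\}$. A path flow is an *equilibrium* if it uses only least-cost paths and
$$G_i=E_i+\alpha\max\{0,\ln Y_i\},\tag{2.1}$$
$$T_{ij}=g_iK_{ij}D_j,\tag{2.2}$$
$$\Psi_j:=\sum_ig_iK_{ij}\le1 .\tag{2.3}$$

The number $\Psi_j$ measures the trips that $j$ attracts per unit of size. By (2.2), it equals one when $D_j>0$. Condition (2.3) says that an unused destination would not grow if it were opened on a small scale.

Any STEM equilibrium, with attracted trips $D_j^0$, is an equilibrium in this sense for $B_j=A_j-\ln D_j^0$. The model can therefore reproduce any base year that STEM can.

We say that $j$ *survives* if $D_j>0$. Let $\nu(E)$ be the least number of survivors among the equilibria for $E=(E_i)$. A limit of equilibria is an equilibrium, so $\nu$ is lower semicontinuous and hence measurable.

### 2.2 THE PERTURBATION

Let $m\le n$ and $n\ge2$. Fix a vector $E^0$ and an equilibrium for it, called the *base* and marked by a superscript $0$. Let $E=E^0+\xi$, with $\xi$ in the cube $[-\sigma,\sigma]^n$.

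**(A1)** Throughout the cube, $\alpha<E_-\le E_i\le E_+$.

**(A2)** The costs of $r$ *congestible* links are locally Lipschitz, and all other link costs are constant. The equilibrium cost vectors for the cube lie in a box $\mathcal B$ of dimension at most $r$, with sides at most $\Lambda$. On this box $k_-\le nK_{ij}(c)\le k_+$, where $k_-E_->1$.

**(A3)** The $\xi_i$ are independent, with an even, continuously differentiable density $f$ that is positive exactly on $(-\sigma,\sigma)$ and nonincreasing on $[0,\sigma]$. The scores $\rho_i=-f'(\xi_i)/f(\xi_i)$ satisfy $\mathbb E\exp(t|\rho_i|^{1/2})<\infty$ for some $t>0$.

Assumption (A2) describes a city of fixed extent, divided into many zones, with bounded positive accessibilities. The density proportional to $\exp(-1/(1-s^2/\sigma^2))$ satisfies (A3) for any $\sigma>0$. We call the base *dispersed* if $0<D_-\le D_j^0\le D_+$ for all $j$.

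The letters $C$ and $\mu$ denote large and small positive constants, which may change from line to line. They depend only on $\alpha,\theta,E_\pm,k_\pm,\Lambda$ and, where these occur, on $f$, $D_\pm$ and the congestion coefficient $\lambda$ of Section 5. Unmarked norms are Euclidean.

## 3. AN EQUIVALENT CONVEX PROGRAM AND THE NUMBER OF SURVIVORS

Consider the program

$$\text{(P)}\qquad\text{Minimize }\ \theta\sum_a\int_0^{F_a}C_a(w)\,dw+\sum_{i,j}T_{ij}\Big(\ln\frac{T_{ij}}{D_j}-B_j\Big)+\sum_i\chi_i(G_i)$$

subject to $H\ge0$ and $G_i\ge E_i$, where
$$\chi_i(G)=\frac{(G-E_i)^2}{2\alpha}-G\ln G+G .$$
Terms with $T_{ij}=0$ are zero.

**THEOREM 3.1 (EQUIVALENCY, EXISTENCE AND UNIQUENESS):** *If $E_i\ge\alpha$ for all $i$, then (P) is convex and has an optimal solution, and its optimal solutions are exactly the equilibria. Trip generations, accessibilities and link costs are unique, as is the flow on any link with strictly increasing cost. Whenever $0<E_1<\alpha$, there is a network with one origin on which trip generation is not unique.*

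Safwat and Magnanti also assume $E_i\ge\alpha$. With fixed attractions the assumption can be dropped, because $\sum T_{ij}\ln(T_{ij}/G_i)$ is itself convex. With self-consistent attractions it is the exact threshold.

**THEOREM 3.2 (SURVIVORS ON ANY NETWORK):** *Under (A1)–(A3),*
$$\mathbb E\,\nu\le C\big(\sqrt{n\ln n}+r\ln^5n\big).$$
*With the constants in the assumptions held fixed, there are networks with $r=0$ and $\mathbb E\,\nu\ge\mu\sqrt{n\ln n}$ for infinitely many $n$. There are also networks with $\nu=r$ for every $1\le r\le n$.*

Thus, for $\mathbb E\,\nu$ to be of order $n$, at least order $n/\ln^5n$ links must be congestible.

## 4. DERIVATION OF RESULTS

**PROOF OF THEOREM 3.1:** The middle term of (P) is a relative entropy plus a linear function. It is therefore convex, and it is bounded below by a constant multiple of $-\sum G_i$. Since $\chi_i''=1/\alpha-1/G$, the function $\chi_i$ is strictly convex on $[E_i,\infty)$. It also grows quadratically, so an optimum exists.

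All optima have the same $G$. Each link integral is affine on the segment between two optima, which gives the assertions about links.

A feasible $H$ is optimal if and only if it remains optimal when the first and third terms are linearized at $H$. The constraints are linear, and some feasible flow is strictly positive. By the Kuhn-Tucker theorem, $H$ is therefore optimal if and only if there are multipliers $\pi_i\ge0$, zero when $G_i>E_i$, such that $H$ minimizes
$$\bar Z(H')=\theta\sum_ac_aF'_a+\sum_{i,j}T'_{ij}\Big(\ln\frac{T'_{ij}}{D'_j}-B_j-\ln g_i\Big)$$
over all $H'\ge0$. Here we temporarily define $g_i$ by
$$\ln g_i=\ln G_i-(G_i-E_i)/\alpha+\pi_i .$$

The log-sum inequality gives $\bar Z(H')\ge-\sum_jD'_j\ln\Psi_j$. Equality holds exactly when $H'$ uses least-cost paths and $T'_{ij}=g_iK_{ij}D'_j/\Psi_j$. Every $D'\ge0$ can be attained with equality. Hence $H$ minimizes $\bar Z$ exactly when it uses least-cost paths and satisfies (2.2) and (2.3).

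Summing (2.2) over $j$ gives $g_i=G_i/Y_i$, that is, $\ln Y_i=(G_i-E_i)/\alpha-\pi_i$. With complementarity, this is (2.1). Conversely, an equilibrium supplies the multipliers $\pi_i=\max\{0,-\ln Y_i\}$.

Finally, let $E_1<\alpha$, and take one destination with constant $K=1/E_1$. The equilibrium condition is
$$D=E_1+\alpha\max\{0,\ln(D/E_1)\}.$$
It holds at $D=E_1$. The right side exceeds the left at $D=\alpha$ and is smaller for large $D$, so there is a second solution. □

From now on (A1) and (A2) hold. Put $x=D/n$, let $k_j(c)$ be the vector with entries $k_{ij}(c)=nK_{ij}(c)$, and write $Y(x,c)=\sum_jx_jk_j(c)$.

At an equilibrium, $X=\sum x_j$ is the average of the $G_i$. Thus $E_-\le X\le E_++\alpha\ln(k_+X)$, and $X$ is at most a constant $X_+$. Fix $X_-$ with $1/k_-<X_-<E_-$, and let
$$\mathcal X=\Big\{x\ge0: X_-\le\sum x_j\le2X_+\Big\}.$$
On $\mathcal X\times\mathcal B$ we have $1<Y_i\le C$. For a given $E$, define
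$$\mathcal L(x,c)=\sum_i\Big[E_i\ln Y_i+\frac\alpha2(\ln Y_i)^2\Big]-n\sum_jx_j .$$

We need two expansions at an arbitrary $(x,c)\in\mathcal X\times\mathcal B$. Write $\hat G_i=E_i+\alpha\ln Y_i$.

First, the $i$th bracket has second derivative $(\alpha-\hat G_i)/Y_i^2\in[-C,-\mu]$ in $Y_i$. So for $\tilde x\in\mathcal X$ and $\tilde h=Y(\tilde x,c)-Y(x,c)$,
$$\mathcal L(\tilde x,c)-\mathcal L(x,c)=\sum_i\frac{\hat G_i\tilde h_i}{Y_i}-n\sum_j(\tilde x_j-x_j)-\mathcal R,\qquad \mu\|\tilde h\|^2\le\mathcal R\le C\|\tilde h\|^2.\tag{4.1}$$
At an equilibrium for $E$, the linear part equals $n\sum_j(\Psi_j-1)(\tilde x_j-x_j)\le0$. Hence $x$ maximizes $\mathcal L(\cdot,c)$ on $\mathcal X$.

Second, let $\tilde c\in\mathcal B$, $\tilde z_{ij}=\ln[k_{ij}(\tilde c)/k_{ij}(c)]$ and $p_{ij}=k_{ij}(c)x_j/Y_i$. Then
$$\mathcal L(x,\tilde c)-\mathcal L(x,c)\ge\sum_i\hat G_i\sum_jp_{ij}\tilde z_{ij}+\mu\sum_jx_j\|\tilde z_j\|^2.\tag{4.2}$$
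To see this, let $w_i$ be the change in $\ln Y_i$, so that $\sum_jp_{ij}e^{\tilde z_{ij}-w_i}=1$. The exponents are bounded, and $e^t\ge1+t+\mu t^2$ on a bounded interval. Therefore
$$w_i\ge\sum_jp_{ij}\big[\tilde z_{ij}+\mu(\tilde z_{ij}-w_i)^2\big].$$
The $i$th bracket changes by $\hat G_iw_i+\alpha w_i^2/2$. Now use $(\tilde z_{ij}-w_i)^2+w_i^2\ge\tilde z_{ij}^2/2$ and $p_{ij}\ge\mu x_j$.

**PROPOSITION 4.1** *Take equilibria for $E$ and $E'$ in the cube, marking the second by primes. Put*
$$h=Y(x,c')-Y',\qquad z_{ij}=\ln\frac{k_{ij}(c)}{k_{ij}(c')},\qquad \bar z_i=\sum_j\frac{k_{ij}(c')x'_j}{Y'_i}z_{ij},$$
*and $Q=\|h\|^2+\sum_j(x_j+x'_j)\|z_j\|^2$. Then*
$$\theta\langle F-F',c-c'\rangle+\mu Q\le\sum_i(E_i-E'_i)\Big(\frac{h_i}{Y'_i}-\bar z_i\Big),\tag{4.3}$$
$$\|Y-Y'\|^2+\langle F-F',c-c'\rangle\le C\|E-E'\|^2.\tag{4.4}$$

**PROOF:** We use the function $\mathcal L$ belonging to $E$ throughout. Route choice gives $\sum T_{ij}u_{ij}(c)=\langle F,c\rangle$ and $\sum T_{ij}u_{ij}(c')\le\langle F,c'\rangle$. Thus (4.1) and (4.2) at $(x,c)$ yield
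$$\mathcal L(x,c')-\mathcal L(x',c)\ge\theta\langle F,c-c'\rangle+\mu\sum_jx_j\|z_j\|^2 .$$
At $(x',c')$ we have $\hat G_i=G'_i+E_i-E'_i$. The same expansions there, with the equilibrium conditions for $E'$, yield
$$\mathcal L(x,c')-\mathcal L(x',c')\le\sum_i(E_i-E'_i)h_i/Y'_i-\mu\|h\|^2,$$
$$\mathcal L(x',c)-\mathcal L(x',c')\ge\theta\langle F',c'-c\rangle+\sum_i(E_i-E'_i)\bar z_i+\mu\sum_jx'_j\|z_j\|^2 .$$
These three inequalities combine to give (4.3).

Jensen's inequality gives $\|\bar z\|^2\le CQ$. Since
$$Y-Y'=h+\sum_jx_j\big[k_j(c)-k_j(c')\big],\tag{4.5}$$
it also gives $\|Y-Y'\|^2\le CQ$. The first term of (4.3) is nonnegative, and the right side is at most $C\|E-E'\|\sqrt Q$. This proves (4.4). □

In particular, $Y$ is a Lipschitz function of $E$, with constant $C$. Flows are bounded and each $C_a$ is nondecreasing and locally Lipschitz, so (4.4) shows that $c$ is Lipschitz as well. Both functions are differentiable almost everywhere. The next result reads the number of survivors from the Jacobian $\nabla Y$.

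**PROPOSITION 4.2** *For almost every $E$ in the cube,*
$$\operatorname{tr}\nabla Y\ge\mu\nu-Cr .$$
*If $r=0$, then also $\operatorname{rank}\nabla Y\le\nu$ almost everywhere.*

**PROOF:** Let $E$ be an interior point at which $Y$ and $c$ are differentiable. Put $M=\nabla\ln Y$, so that $\|M\|\le C$.

*A subspace on which $M$ is nonnegative.* Let $v$ lie in the kernel of $\nabla c$, which has codimension at most $r$. Apply (4.3) to the pair $E+tv$ and $E$. Then $z=o(t)$, and so $h=t\nabla Yv+o(t)$ by (4.5). Dividing by $t^2$ gives $\langle v,Mv\rangle\ge0$.

*A subspace on which $M$ is bounded away from zero.* Take an equilibrium whose set $J$ of survivors has size $\nu$. For $w\in\mathbb R^J$, multiply the flow on every path to $j\in J$ by $1+tw_j/D_j$. The vectors $w$ for which no congestible link flow changes form a subspace $W$ of dimension at least $\nu-r$.

For $w\in W$, the costs do not change, $D$ becomes $D+tw$, and $Y$ becomes $Y(t)=Y+tKw$. Conditions (2.2) and (2.3) hold with the same $g$. For small $t$, the new flow is therefore an equilibrium for
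$$E_i(t)=g_iY_i(t)-\alpha\ln Y_i(t).$$

If $Kw=0$ and $w\ne0$, we could vary $t$ until some $D_j$ vanished, without changing $E$. This contradicts the choice of $J$, so $K$ is one-to-one on $W$.

The derivative $v$ of $E(t)$ at zero has entries $v_i=(G_i-\alpha)(Kw)_i/Y_i$, and $(Mv)_i=v_i/(G_i-\alpha)$. Hence $\langle v,Mv\rangle\ge\mu\|v\|^2$ on a subspace of dimension at least $\nu-r$.

*The trace.* The symmetric part of $\operatorname{diag}(Y)^{1/2}M\operatorname{diag}(Y)^{1/2}$ has the same trace as $\nabla Y$. By the Courant-Fischer theorem, it has at least $\nu-r$ eigenvalues of size at least $\mu$. It has at most $r$ negative eigenvalues, each at least $-C$. This proves the first assertion.

*The rank.* Let $r=0$ and fix a set $J$ of destinations. The component of $Y$ orthogonal to the columns $k_j$, $j\in J$, is Lipschitz. Its derivative therefore vanishes almost everywhere on its zero set. There are finitely many sets $J$, so the second assertion follows. □

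Now assume (A3) as well. Put $\zeta_i=\xi_i/Y_i^0$ and
$$\mathcal H=\{Y(x,c^0)-Y^0:x\in\mathcal X\},\qquad\omega(\eta)=\mathbb E\max_{h\in\mathcal H}\big\{\langle\eta,h\rangle-\|h\|^2\big\}.$$
The set $\mathcal H$ is convex and contains zero. By rescaling $h$, we see that a constant coefficient on $\|h\|^2$ changes $\omega$ by at most a constant factor. Both $\zeta$ and $\rho$ have independent symmetric entries with bounded fourth moments.

**PROPOSITION 4.3** *We have*
$$\mathbb E\,\nu\le C\big[\omega(\zeta)+\omega(\rho)+r\ln^5n\big].$$
*If $r=0$ and every $D_j^0>0$, then $\mathbb E\,\nu\ge\mu\,\omega(\zeta)$.*

**PROOF:** *Upper bound.* We may assume that $r\le n$. Integration by parts gives
$$\mathbb E\operatorname{tr}\nabla Y=\mathbb E\langle\rho,Y-Y^0\rangle .$$
Apply Proposition 4.1 with the base as the primed equilibrium. Put $v_j=k_j(c)-k_j(c^0)$ and $w_{ij}=-k_{ij}(c^0)z_{ij}$. By (4.3) and (4.5),
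$$\langle\rho,Y-Y^0\rangle\le\langle\rho,h\rangle+\langle\zeta,h\rangle+\sum_jx_j\langle\rho,v_j\rangle+\sum_jx^0_j\langle\zeta,w_j\rangle-\mu Q .$$
Both $\|v_j\|$ and $\|w_j\|$ are at most $k_+\|z_j\|$, so we can share $-\mu Q$ among the four terms. The first two then contribute at most $C[\omega(\rho)+\omega(\zeta)]$ in expectation.

The last two vanish if $r=0$. Otherwise each is bounded by a constant times an expression
$$\max_{j,\ c\in\mathcal B}\big\{\langle\eta,v_j(c)\rangle-\mu\|v_j(c)\|^2\big\},\tag{4.6}$$
where $\eta$ is $\rho$ or $\zeta$, and the entries of $v_j(c)$ are bounded and $C$-Lipschitz in $\|c\|_1$. Restricting $c$ to a grid of mesh $n^{-2}$ changes the expectation of (4.6) by at most $C$. It leaves a family of at most $\exp(Cr\ln n)$ vectors.

Condition on the values $|\eta_i|$, and let $\eta_*$ be their maximum. The signs are independent, so for $t=2\mu/\eta_*^2$ and every fixed $v$,
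$$\mathbb E\exp\big(t[\langle\eta,v\rangle-\mu\|v\|^2]\big)\le1 .$$
The conditional expectation of the maximum over the family is therefore at most $C\eta_*^2\,r\ln n$. By (A3), $\mathbb E\eta_*^2\le C\ln^4n$. Proposition 4.2 completes the bound.

*Lower bound.* Let $\tau(t)=f(t)^{-1}\int_t^\sigma sf(s)\,ds$. By (A3), $0\le\tau\le\sigma^2/2$. Integration by parts gives
$$\mathbb E\langle\zeta,Y-Y^0\rangle=\mathbb E\sum_i\frac{\tau(\xi_i)}{Y_i^0}\frac{\partial Y_i}{\partial E_i}\le C\,\mathbb E\,\nu ,$$
because the sum is the trace of a matrix of norm at most $C$ and rank at most $\nu$.

Since every $\Psi_j^0=1$, the linear part of (4.1) at $x^0$ is $\langle\zeta,\tilde h\rangle$. The equilibrium maximizes $\mathcal L$, and hence
$$\langle\zeta,Y-Y^0\rangle\ge\mathcal L(x,c^0)-\mathcal L(x^0,c^0)\ge\max_{\tilde h\in\mathcal H}\big\{\langle\zeta,\tilde h\rangle-C\|\tilde h\|^2\big\}.$$
Taking expectations proves the bound. □

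**PROOF OF THE UPPER BOUND IN THEOREM 3.2:** Every $h\in\mathcal H$ is a combination of the $k_j(c^0)$ whose coefficients have absolute sum at most $C$. Conditioning on the $|\eta_i|$ and using the maximal inequality for sums with random signs, we get
$$\omega(\eta)\le C\,\mathbb E\max_j|\langle\eta,k_j(c^0)\rangle|\le C\sqrt{\ln(2m)}\;\mathbb E\|\eta\|\le C\sqrt{n\ln n}$$
for $\eta=\zeta$ and $\eta=\rho$. Now apply Proposition 4.3. □

## 5. SPECIAL AND LIMITING CASES

We shall twice use the following consequence of Khintchine's and Jensen's inequalities: for every fixed vector $v$,
$$\mathbb E|\langle\zeta,v\rangle|\ge\mu\|v\|.\tag{5.1}$$

### 5.1 NETWORKS THAT ATTAIN THE GENERAL BOUND

These two examples complete the proof of Theorem 3.2.

For the first, let $L$ be a power of two, $n=4^L$ and $q=2^L$. Divide the origins into $L$ equal blocks. From a Hadamard matrix, choose orthogonal vectors $e_1,\dots,e_q\in\{\pm1\}^{n/L}$, each with sum zero.

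Index the $n$ destinations by pairs $(t,\epsilon)$, with $t\le q$ and $\epsilon\in\{\pm1\}^L$. Let $e_{t,\epsilon}$ be the vector with blocks $\epsilon_1e_t,\dots,\epsilon_Le_t$. Direct links of cost $0$ or $(\ln3)/\theta$ realize the columns
$$k_{(t,\epsilon)}=b(2\cdot\mathbf 1+e_{t,\epsilon}),$$
where $b$ is a constant with $bE_->1$. If the $E_i^0$ are equal, there is a base with uniform $x^0$. Its total $X$ solves $X=E_i^0+\alpha\ln(2bX)$.

For each $t$, choose $\epsilon(t)$ to maximize $\langle\zeta,e_{t,\epsilon}\rangle$, and place mass $X/q$ on $(t,\epsilon(t))$. The resulting $h\in\mathcal H$ has $\|h\|^2=b^2X^2n/q\le C\sqrt n$. By (5.1), $\mathbb E\langle\zeta,h\rangle\ge\mu L\sqrt{n/L}$. Proposition 4.3 gives $\mathbb E\,\nu\ge\mu\sqrt{n\ln n}$ for large $L$.

For the second example, join all origins to a hub at zero cost. Join the hub to $r$ destinations by links of cost $F/(1+F)$, and let every $B_j=\ln(b/n)$ with $b$ a large constant. The flows on these links are unique by Theorem 3.1, so they are equal by symmetry. Thus $\nu=r$.

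### 5.2 THE UNCONGESTED LINE AND SQUARE

Let $n$ zones, each both an origin and a destination, lie at distinct points $y_i\in[0,1)^d$. Suppose that $r=0$ and $u_{ij}=|y_i-y_j|$. Then
$$k_{ij}=b_j\kappa(y_i-y_j),\qquad\kappa(y)=e^{-\theta|y|},\qquad b_j=ne^{B_j}\in[k_-,k_+].$$
The Fourier transform of $\kappa$ is a positive multiple of $(\theta^2+|p|^2)^{-(d+1)/2}$. The matrix $k$ is therefore nonsingular, and the set of survivors is unique.

**THEOREM 5.1 (FREE FLOW):** *Let $d$ be 1 or 2, and assume (A1)–(A3). For any positions of the zones,*
$$\mathbb E\,\nu\le Cn^{d/(3d+2)} .$$
*If the zones are the centres of the cells of a regular grid and the base is dispersed, then also $\mathbb E\,\nu\ge\mu n^{d/(3d+2)}$.*

**PROOF:** By Proposition 4.3, it suffices to estimate $\omega$.

*Upper bound.* Every $h\in\mathcal H$ is the restriction to the zones of a function $\sum_jw_j\kappa(\cdot-y_j)$ with $\sum|w_j|\le C$. For a dyadic cube $U$ of side $s$, let $\beta_U$ be the least uniform error on $U$ in approximating this function by a polynomial of degree at most $d+1$.

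Consider one translate $\kappa(\cdot-y_j)$. If $y_j$ is within distance $s$ of $U$, a constant approximates it with error $Cs$. If the distance is at least $ls$, where $l\ge1$, Taylor's theorem gives error $Cs\,l^{-d-1}$, since the derivatives of $\kappa$ of order $d+2$ are $O(|y|^{-d-1})$. There are $O(l^{d-1})$ cubes at distance between $ls$ and $(l+1)s$. Summing over all cubes of side $s$, we obtain
$$\sum_U\beta_U\le Cs.\tag{5.2}$$

Let $V_\ell\subset\mathbb R^n$ consist of the restrictions of functions that are polynomials of degree at most $d+1$ on each dyadic cube of side $2^{-\ell}$. These spaces increase to $\mathbb R^n$. The orthogonal complement of $V_\ell$ in $V_{\ell+1}$ is an orthogonal sum of spaces of dimension at most $C$, one supported on each cube $U$ of side $2^{-\ell}$.

Let $h_U$ and $\eta_U$ be the projections on the space belonging to $U$, where $\eta$ is $\zeta$ or $\rho$. If $U$ contains $n_U$ zones, then $\|h_U\|\le\sqrt{n_U}\,\beta_U$. Also $\mathbb E\|\eta_U\|^4\le C$. The inequality $at^{1/2}-t^2\le a^{4/3}$ gives
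$$\langle\eta_U,h_U\rangle-\|h_U\|^2\le\|\eta_U\|\,n_U^{1/4}\beta_U^{1/2}\|h_U\|^{1/2}-\|h_U\|^2\le\big(n_U\|\eta_U\|^4\big)^{1/3}\beta_U^{2/3}.$$
By Hölder's inequality and (5.2), the sum over cubes of side $s$ is at most
$$C s^{2/3}\Big(\sum_Un_U\|\eta_U\|^4\Big)^{1/3}.$$
This bound is independent of $h$, and its expectation is at most $Cn^{1/3}s^{2/3}$.

The component in $V_{\ell_0}$ contributes at most $C\dim V_{\ell_0}\le C2^{d\ell_0}$ in expectation. Summing over the levels $\ell\ge\ell_0$ gives
$$\omega(\eta)\le C\big(2^{d\ell_0}+n^{1/3}2^{-2\ell_0/3}\big).$$
Choose $2^{\ell_0}$ within a factor two of $n^{1/(3d+2)}$.

*Lower bound.* Since $\nu\ge1$, we may take $n$ large. Let $1/s=\lceil n^{1/(3d+2)}\rceil$, and divide the unit cube into $s^{-d}$ cubes $U$ of side $s$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$. Let $\varphi_U$ be its copy translated and dilated to $U$, and put $\phi_U=s^4\Delta^2\varphi_U$. The functions $\phi_U$ are uniformly bounded.

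Plancherel's theorem and the formula for the transform of $\kappa$ give
$$\|\kappa*\phi_U\|_{L^2(U)}\ge\frac{\int(\kappa*\phi_U)\phi_U}{\|\phi_U\|_{L^2}}\ge\mu s^{d+1}s^{d/2}.$$
For any signs $\epsilon_U$, they also give
$$\Big\|\kappa*\sum\epsilon_U\phi_U\Big\|_{L^2}\le Cs^4\Big\|\nabla^{3-d}\sum\epsilon_U\varphi_U\Big\|_{L^2}\le Cs^{d+1}.$$

Define $h^U\in\mathbb R^n$ by
$$h_i^U=\sum_j\kappa(y_i-y_j)\int_{\text{cell }j}\phi_U .$$
Since $\kappa$ is Lipschitz, $h_i^U$ differs from $\kappa*\phi_U$ on cell $i$ by at most $Cs^dn^{-1/d}$. Moreover, $n^{-1/d}\le Cs^{3+2/d}=o(s^{d+1})$. Each cell has volume $1/n$, so
$$\|h^U\|^2\ge\mu ns^{3d+2}\ge\mu,\qquad\Big\|\sum\epsilon_Uh^U\Big\|^2\le Cns^{2d+2}\le Cs^{-d}.$$

The vector $\delta\sum\epsilon_Uh^U$ is produced by changing each $x_j^0$ by at most $C\delta/n$. The base is dispersed, so this vector lies in $\mathcal H$ when $\delta$ is a small constant. Let $\epsilon_U$ be the sign of $\langle\zeta,h^U\rangle$. Then (5.1) gives
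$$\omega(\zeta)\ge(\mu\delta-C\delta^2)s^{-d},$$
and a small $\delta$ completes the proof. □

### 5.3 THE CONGESTED LINE

Place zones $1,\dots,n$ on a line. Join neighbours in each direction by a link of cost
$$\frac1n\Big(1+\lambda\frac Fn\Big).$$
For $\lambda=0$ this is the grid of Theorem 5.1 with $d=1$.

The hypotheses in this section and the last can be met with constants independent of $n$. Take a STEM equilibrium with equal $E_i^0$ and with $A_j=A-\ln n$, and calibrate $B_j$ as in Section 2.1. If all path costs are at most 2, then
$$E_i^0e^{-2\theta}\le D_j^0\le(E_i^0+\alpha A)e^{2\theta},$$
so $k_-E_->1$ for a large constant $A$. The bound $X_+$ does not depend on $\lambda$. Hence, for small $\lambda\ge0$, every link of the line costs at most $2/n$ in every equilibrium, as required.

**THEOREM 5.2 (CONGESTION):** *Let $\lambda>0$. Assume (A1), (A2) and a dispersed base. There are constants $\sigma_0>0$ and $n_0$, depending on $\lambda$ but not on $n$, with the following property. If $n\ge n_0$ and $\max|\xi_i|\le\min\{\sigma,\sigma_0\}$, then every destination survives in every equilibrium.*

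**PROOF:** Let $\varepsilon=\max|\xi_i|\le1$. Put
$$L_j=\frac1n\sum_{i<j}g_ie^{-\theta u_{ij}},\qquad R_j=\frac1n\sum_{i>j}g_ie^{-\theta u_{ij}},\qquad\psi_j=L_j+R_j+\frac{g_j}n,$$
and $t_j^\pm=1+\lambda F_{j,j\pm1}/n$. With $b_j=ne^{B_j}$, we have $\Psi_j=b_j\psi_j=\psi_j/\psi_j^0$. All link costs are $O(1/n)$, and $g_j$ and $\psi_j$ lie in $[\mu,C]$.

*Step 1: these quantities stay close to their base values.* By (4.4),
$$\|Y-Y^0\|^2+n^{-2}\|F-F^0\|^2\le C\varepsilon^2n.\tag{5.3}$$
Hence $\|c-c^0\|_1\le C\varepsilon$ and $\frac1n\sum|g_i-g_i^0|\le C\varepsilon$. It follows that $L_j$, $R_j$ and $\psi_j$ change by at most $C\varepsilon$.

The increments of $Y_j-Y_j^0$ are $O(1/n)$. An entry of size $\delta$ thus forces at least $\mu\delta n$ entries of size at least $\delta/2$, and (5.3) gives $\delta\le C\varepsilon^{2/3}$.

Next let $e_j=(F_{j,j+1}-F^0_{j,j+1})/n$, with $e_0=e_n=0$. Flow conservation gives
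$$e_j-e_{j-1}\le(G_j+D_j^0)/n\le C/n .$$
The same argument applies, using the preceding entries if $e_j>0$ and the following entries if $e_j<0$. Flows in the other direction are treated in the same way. Thus $g_j$ and $t_j^\pm$ change by at most $C\varepsilon^{2/3}$.

*Step 2: a second difference.* Let $O_j=\sum_{l>j}T_{jl}$. Directly from the definitions,
$$\psi_{j+1}=e^{-\theta c_{j,j+1}}\Big(L_j+\frac{g_j}n\Big)+e^{\theta c_{j+1,j}}R_j,$$
$$F_{j-1,j}-F_{j,j+1}=b_jD_jL_j-O_j,\qquad g_jF_{j,j+1}=(nL_j+g_j)O_j .$$
The last identity gives $\lambda L_jO_j=g_j(t_j^+-1)+O(1/n)$. The mirror images of these identities also hold.

Suppose that $D_j\le D_+$. For $1<j<n$, expanding the exponentials gives
$$\begin{aligned}n^2(\psi_{j-1}-2\psi_j+\psi_{j+1})={}&\theta\lambda b_jD_j(L_j^2+R_j^2)+\theta^2\big[L_j(t_j^+)^2+R_j(t_j^-)^2\big]\\&-2\theta g_j(t_j^++t_j^--1)+O(1/n).\end{aligned}$$
For $j=1$ we have $L_1=0$ and $F_{2,1}=b_1D_1R_1$, so
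$$n^2(\psi_2-e^{\theta/n}\psi_1)=\theta\lambda b_1D_1R_1^2-2\theta g_1+O(1/n).$$
The case $j=n$ is symmetric. Let $\Theta_j$ be the appropriate left side divided by $\psi_j$.

Now suppose that $D_j=0$. The term containing $D_j$ then vanishes, whereas in the base it is at least $\mu$ for large $n$. By Step 1,
$$\Theta_j^0-\Theta_j\ge\mu-C\varepsilon^{2/3}-C/n>0\tag{5.4}$$
when $\varepsilon\le\sigma_0$ and $n\ge n_0$.

*Step 3: a minimum principle.* Suppose that some destination does not survive. Since $\Psi\le1$, with equality at the survivors, the minimum of $\Psi$ is attained at some $j$ with $D_j=0$. Each neighbour $l$ of this zone satisfies $\psi_l/\psi_j\ge\psi_l^0/\psi_j^0$. Hence $\Theta_j\ge\Theta_j^0$, contradicting (5.4). □

## 6. SUMMARY AND CONCLUSIONS

Requiring the attractions of STEM to agree with its predictions preserves the convex formulation when $E_i\ge\alpha$. Below that threshold, uniqueness can fail.

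Under (A1)–(A3), the resulting model is fragile unless many links are congestible. An arbitrarily small fixed amount of noise in trip generation leaves only $O(\sqrt{n\ln n}+r\ln^5n)$ destinations in the sparsest equilibrium, in expectation. From a dispersed base on an uncongested grid, the order is $n^{1/5}$ for the line and $n^{1/4}$ for the square.

On the line, any fixed positive congestion coefficient that meets our assumptions keeps all destinations in use, provided that $n$ is large and the perturbation is small relative to that coefficient. Forecasts made with fixed travel costs and with equilibrium costs can therefore differ in the order of magnitude of the number of centres.

We have not proved the analogue of Theorem 5.2 for two-dimensional networks with route choice. Nor do we know whether the factor $\ln^5n$ in Theorem 3.2 can be removed.
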